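# Optimal Classification with Multi-Pass Stochastic Gradient Descent Requires Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study averaged stochastic gradient descent (SGD) on the square loss, run for several passes and used as a classifier. Existing theory selects the number of passes that minimizes the test loss. We show that, under a low-noise condition, this can be polynomially too early for the test error. On Sobolev classes we determine the exact trade-off between worst-case test loss and worst-case test error over all estimators that are linear in the labels. A single run of SGD traces this whole trade-off. It ends at a classifier that is minimax optimal among all procedures, at a time when the test loss is far above its minimum. For general kernels we find the minimax test error and the number of passes that SGD needs to reach it, under source, capacity, embedding and margin conditions, with no logarithmic gap. We also compute both learning curves, up to constants, for a step function learned with a spline kernel.

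## 1 Introduction

When a classifier is trained by stochastic gradient descent (SGD), two curves are usually monitored on held-out data: the loss being optimized and the proportion of mistakes. They often disagree. The test loss turns upward, which is the textbook sign of overfitting, while the test error keeps going down [2]. For the logistic loss this is commonly attributed to the growing scale of the predictor, which affects its confidence more than its decisions [2, 3].

For the square loss, Pillaud-Vivien, Rudi and Bach [1] found the number of passes that makes the test *loss* optimal. It grows with the sample size on problems that they call hard. They asked how their analysis might account for discrepancies between losses and errors in classification.

The main contribution of this paper is to show that such a discrepancy is forced, even for the square loss. On natural classes of problems, SGD reaches the optimal test error only by overfitting the test loss, and no estimator that is linear in the labels can avoid this. The reason is that the two parts of the prediction error act differently on signs:

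- **(a)** The *variance* is spread over the input space. It raises the loss everywhere, but it changes a decision only where the two labels are almost equally likely.
- **(b)** The *bias* is controlled only in mean square. It may concentrate on a small region and reverse the decisions there.

When few inputs are ambiguous, it therefore pays to keep reducing the bias long after the variance has come to dominate the loss. For the prototypical problem of [1], a step function learned with the simplest Sobolev kernel, we prove the following orders when labels are flipped at random.

| Number of passes | Excess test loss | Excess test error |
|---|---|---|
| $1$ | $n^{-1/2}$ | $n^{-3/4}$ |
| $n/\log^2 n$ | $1/\log n$ | $\sqrt{\log n}\,/\,n$ |

Theorem 1 bounds the test error of SGD for general kernels, and Theorem 2 gives the two curves behind this table. Theorem 3 identifies the frontier between loss and error on Sobolev classes. Theorem 4 shows that the rate and the number of passes in Theorem 1 cannot be improved.

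## 2 Least-squares classification

Let $\rho$ be a distribution of pairs $(x,y)\in\mathcal X\times\{-1,1\}$, with marginal $\rho_{\mathcal X}$ and regression function $f_*(x)=\mathbb E[y|x]$. A function $f$ classifies by its sign, with $\operatorname{sign}0=1$. Its excess test **loss** and excess test **error** are
$$
\mathcal L(f)=\|f-f_*\|_{L^2}^2,\qquad 
\mathcal E(f)=\mathbb E\big[\,|f_*(x)|\,\mathbf 1\{\operatorname{sign}f(x)\ne \operatorname{sign}f_*(x)\}\big],
$$
where $L^2=L^2(\rho_{\mathcal X})$. The second quantity is the misclassification probability minus the Bayes risk.

We use predictors $f_\theta(x)=\langle\theta,\Phi(x)\rangle$, where $\Phi$ maps into a separable Hilbert space $\mathcal H$. Write
$$
\Sigma=\mathbb E[\Phi(x)\otimes\Phi(x)],\qquad \mathcal N_x(\lambda)=\langle\Phi(x),(\Sigma+\lambda)^{-1}\Phi(x)\rangle .
$$

### 2.1 Main assumptions

Fix $\alpha>1$, $\mu\in[1/\alpha,1]$, $r\in(0,1/2]$, $q\in[0,\infty]$ and a constant $C_0\ge1$.

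**(A1)** *The $n$ observations are i.i.d. from $\rho$, and $\|\Phi(x)\|\le 1$.*

**(A2)** *(Embedding.) Almost surely, $\mathcal N_x(\lambda)\le C_0\lambda^{-\mu}$ for all $\lambda\in(0,1]$.*

**(A3)** *(Capacity.) $\mathbb E\,\mathcal N_x(\lambda)\le C_0\lambda^{-1/\alpha}$ for all $\lambda\in(0,1]$.*

**(A4)** *(Source.) $\mathcal A(\lambda):=\min_\theta\{\|f_\theta-f_*\|_{L^2}^2+\lambda\|\theta\|^2\}\le C_0\lambda^{2r}$ for all $\lambda\in(0,1]$.*

These follow from the corresponding assumptions of [1], with the same exponents, whenever $f_*$ is in the $L^2$-closure of the model. The range $r\le 1/2$ contains all the hard problems of [1], namely those with $r<\frac{\alpha-1}{2\alpha}$. We add the usual low-noise condition [4].

**(A5)** *(Margin.) If $q<\infty$, then $\mathbb P(0<|f_*(x)|\le u)\le C_0u^q$ for all $u>0$. If $q=\infty$, then $|f_*(x)|\ge 1/C_0$ almost surely.*

When $q=\infty$, ratios such as $q/(q+2)$ denote their limits, and we assume $2r\le\mu<1$. For $q=\infty$ and $2r>\mu$, exponential rates are already known [5].

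The positive constants $c,C$, and those implicit in $\asymp$, may change from line to line. They depend only on fixed parameters such as the exponents and $C_0$, and never on $n$, the step-size or the number of iterations. All statements are for $n$ large enough. Lower bounds over a class assume that $C_0$ is large enough.

### 2.2 Related work

**Optimal test loss.** The optimal rate $n^{-2r\alpha/(2r\alpha+1)}$ is reached on easy problems by one pass of averaged SGD [6] and by several passes without averaging [7]. On hard problems with $\mu<2r+1/\alpha$, it is reached by multi-pass averaged SGD [1] and by ridge regression [8]. A data-driven stopping rule for SGD is analyzed in [9].

**From loss to error.** The comparison inequality $\mathcal E\le C\mathcal L^{(q+1)/(q+2)}$ [10, 11] converts these results into the error rate
$$
n^{-\frac{2r\alpha}{2r\alpha+1}\cdot\frac{q+1}{q+2}}. \tag{1}
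$$
This is optimal on Sobolev classes when $q=0$ [12]. To our knowledge it is the best rate available under (A1)–(A5) when $2r\le\mu$. We improve it polynomially whenever $2rq/(q+2)>\mu-1/\alpha$. For Sobolev kernels this means every $q>0$.

**Pointwise analyses.** Audibert and Tsybakov [13] obtained optimal rates on Hölder classes from pointwise deviation bounds. Their principle was applied to kernel methods in [5, 14], and we use it as well. Those analyses need a uniformly small bias, which (A2) and (A4) provide only if $2r>\mu$. Even then, a uniform bound on the bias is optimal in just one of the regimes found below. Other settings include Besov classes of continuous functions [15] and Gaussian mixtures [16].

**Loss versus error.** Friedman [17] observed that bias and variance combine differently in the two criteria, in examples that favor *more* smoothing for classification. Interpolating predictors can classify well while regressing poorly [18]. Berta et al. [19] show that calibration and refinement are typically minimized at different times. We know of no earlier result that determines the trade-off between the two criteria, or that proves overfitting necessary for minimax classification.

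## 3 Multi-pass averaged SGD as a classifier

We use the algorithm of [1], allowing any smaller step-size.

- **Initialization:** $\theta_0=0$, a step-size $\gamma\in(0,1/4]$, and a number of iterations $t\ge n$.
- **Iteration:** for $k=1,\dots,t$, draw $i(k)$ uniformly in $\{1,\dots,n\}$, put $z_k=\Phi(x_{i(k)})$, and set
$$\theta_k=\theta_{k-1}+\gamma\big(y_{i(k)}-\langle\theta_{k-1},z_k\rangle\big)z_k .$$
- **Output:** $\hat f=f_{\bar\theta}$, where $\bar\theta=\frac1t\sum_{k=0}^{t-1}\theta_k$.

The number of passes is $t/n$. We call $T=\gamma t$ the *horizon* and assume $T\ge1$.

### 3.1 Test error and optimal number of passes

Define
$$
\nu=\min\Big\{\frac{2rq}{q+2},\,\mu\Big\},\qquad a=r-\frac\nu2,\qquad b=2r+\min\Big\{\frac1\alpha,\,\mu-\nu\Big\}.
$$
Let $\kappa=(q+1)a$ if $q<\infty$, and $\kappa=2r$ if $q=\infty$. The two horizons to compare are
$$
T_{\rm loss}=n^{\frac{\alpha}{2r\alpha+1}},\qquad 
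T_{\rm err}=\begin{cases}(n/\log n)^{1/\mu}&\text{if } q=\infty\text{ and }\mu<2r+1/\alpha,\\ n^{1/b}&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *Assume (A1)–(A5).*

- *If $T\le c\,T_{\rm err}$, then $\mathbb E\,\mathcal E(\hat f)\le C\,T^{-\kappa}$.*
- *If $T\le c\,(n/\log n)^{1/\mu}$, then $\mathbb E\,\mathcal L(\hat f)\le C\,(T^{-2r}+T^{1/\alpha}/n)$.*

The second bound is essentially that of [1], and it is smallest at $T\asymp T_{\rm loss}$. The first keeps improving until $T\asymp T_{\rm err}$.

**Sketch of proof.** Each prediction is a weighted sum $\sum_iW_i(x)y_i$ of the labels. The weights solve a recursion that runs backward in time. An energy estimate for this recursion bounds all moments of $\sum_iW_i(x)^2$ at the full step-size (Appendix A). This controls the label noise at each test point, so that its effect on signs is governed by the margin. The bias is treated separately, in mean square or pointwise, whichever is better (Appendix B).

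**Consequences.** Writing $w=2rq/(q+2)$, we obtain the following rates. All of them are minimax optimal by Theorem 4.

| Regime | $T_{\rm err}$ | Test error |
|---|---|---|
| $w\le\mu-1/\alpha$ | $T_{\rm loss}$ | the rate (1) |
| $\mu-1/\alpha<w<\mu$, $q<\infty$ | $n^{\frac{q+2}{4r+(q+2)\mu}}$ | $n^{-\frac{2r(q+1)}{4r+(q+2)\mu}}$ |
| $w\ge\mu$, $q<\infty$ | $n^{\frac1{2r}}$ | $n^{-\frac{(q+1)(2r-\mu)}{4r}}$ |
| $w>\mu-1/\alpha$, $q=\infty$ | $(n/\log n)^{1/\mu}$ | $(\log n/n)^{2r/\mu}$ |

- In the last three rows, $T_{\rm err}$ is polynomially larger than $T_{\rm loss}$. The embedding exponent $\mu$, which does not appear in the optimal loss, enters the optimal error.
- If $b\ge1$, then $t=n$ iterations suffice. If $b<1$, the number of passes is of order $T_{\rm err}/n$.
- Low noise enlarges the set of problems that need many passes. For $\mu=1/\alpha$ and $q<\infty$, the condition $b<1$ reads
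$$r<\min\Big\{\frac12,\ \Big(1+\frac q2\Big)\frac{\alpha-1}{2\alpha}\Big\}.$$
For $q=0$ this is the hard region of [1].

## 4 Consequences for kernel methods

Upper bounds alone do not show that the loss rises while the error falls. We prove this first for one fixed distribution, and then show that it is unavoidable.

### 4.1 Both learning curves for a step function

Let $x$ be uniform on $[0,1]$ and let $f_*(x)=\delta\operatorname{sign}(x-1/2)$, with $\delta\in(0,1)$. Thus each label is flipped with probability $(1-\delta)/2$. Take the spline kernel
$$
K(x,x')=\sum_{k\ne0}\lambda_ke^{2\pi i k(x-x')},\qquad \lambda_k=\frac{|k|^{-\alpha}}{2\zeta(\alpha)} .
$$
For $\alpha=2$ this is Example 1 of [1], with binary labels.

**Theorem 2.** *Put $N=T^{1/\alpha}$. If $C\le N\le c\,n/\log n$, then*
$$
\mathbb E\,\mathcal L(\hat f)\asymp\frac1N+\frac Nn,\qquad \mathbb E\,\mathcal E(\hat f)\asymp\frac1{\sqrt{nN}} .
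$$

The order of the loss is smallest at $N\asymp\sqrt n$ and increases afterwards. The order of the error decreases over the whole range. Taking $\alpha=2$ and $\gamma=1/4$ gives the table of the introduction.

### 4.2 The frontier between loss and error on Sobolev classes

Let $\mathcal X$ be the $d$-dimensional torus, and let $Q(x,u)$ be the cube with center $x$ and half-width $u$. Fix $q\in(0,\infty]$ and $0<s<d(\frac12+\frac1q)$. Let $\mathcal S$ be the class of distributions such that:

- $\rho_{\mathcal X}$ has a density bounded by $C_0$, and $\rho_{\mathcal X}(Q(x,u))\ge u^d/C_0$ for all $x$ in its support and all $u\le1/2$;
- $f_*$ agrees almost surely with a function whose Sobolev norm $H^s$ is at most $C_0$;
- (A5) holds.

The first item is a version of the strong density assumption of [13]. Put
$$
\beta=\frac{2s(q+1)}{d(q+2)},\qquad N_{\rm loss}=n^{\frac d{2s+d}},\qquad 
N_{\rm err}=\begin{cases}n^{\frac{(q+2)d}{4s+(q+2)d}}& \text{if } q<\infty,\\ n/\log n&\text{if } q=\infty.\end{cases}
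$$

An estimator is *linear* if it has the form $\tilde f(x)=\sum_iW_i(x)y_i$, where the weights may depend on all the inputs and on independent randomness, but not on the labels. This includes ridge regression with any kernel, nearest neighbors, and least-squares SGD with any prescribed step-sizes, momentum, ordering and averaging.

**Theorem 3.**

**(a)** *Run SGD with $\gamma=1/4$ and the kernel of $H^m$, normalized so that $K(x,x)=1$, where $m\ge s+d/2$ is an integer. If $N=T^{d/(2m)}$ lies in $[N_{\rm loss},\,cN_{\rm err}]$, then*
$$
\sup_{\mathcal S}\mathbb E\,\mathcal L(\hat f)\le C\,\frac Nn,\qquad \sup_{\mathcal S}\mathbb E\,\mathcal E(\hat f)\le C\,N^{-\beta}.
$$

**(b)** *Every linear estimator satisfies*
$$
\sup_{\mathcal S}\mathbb E\,\mathcal E(\tilde f)\ \ge\ c\,\Big(1+n\sup_{\mathcal S}\mathbb E\,\mathcal L(\tilde f)\Big)^{-\beta}.
$$

**(c)** *Every estimator, linear or not, satisfies $\sup_{\mathcal S}\mathbb E\,\mathcal E(\tilde f)\ge c\,N_{\rm err}^{-\beta}$.*

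So, up to constants, every iterate between the two horizons is Pareto optimal among linear estimators. The two ends of the frontier are as follows.

- A linear estimator with the minimax loss $n^{-2s/(2s+d)}$ cannot beat the error rate (1).
- The minimax error is of order $n^{-2s(q+1)/(4s+(q+2)d)}$. A linear estimator that attains it has worst-case loss at least $c\,n^{-4s/(4s+(q+2)d)}$.
- For $q=\infty$, the minimax error is of order $(\log n/n)^{2s/d}$. A linear estimator that attains it has worst-case loss at least $c/\log n$.

Linearity cannot be dropped from (b). For $q=\infty$, the combination $(|\hat f_{\rm early}|+1/n)\operatorname{sign}\hat f_{\rm late}$ of the two extreme iterates is optimal for both criteria.

### 4.3 Lower bounds for general kernels

Let $\mathcal X$ be the unit ball of an infinite-dimensional $\mathcal H$, let $\Phi$ be the identity, and let $\mathcal P$ be the class of all distributions satisfying (A1)–(A5).

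**Theorem 4.**

**(a)** *Every estimator satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal E(\tilde f)\ge c\,T_{\rm err}^{-\kappa}$.*

**(b)** *If $r<1/2$, then SGD with any step-size $\gamma\le1/4$ and any horizon $T\ge C$ satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)\ge c\,T^{-\kappa}$.*

The minimax error is therefore of order $T_{\rm err}^{-\kappa}$. Since $b<1$ implies $r<1/2$, in that case order $T_{\rm err}/n$ passes are both necessary and sufficient for this algorithm.

## 5 Conclusion

Under low noise, the number of passes that is best for the test error can be polynomially larger than the number that is best for the test loss. On Sobolev classes, the passes in between exchange loss for error at the best rate available to any linear estimator, and they lead to a minimax classifier.

Several questions remain open: (a) whether the same frontier holds for the logistic loss, where predictions are no longer linear in the labels; (b) whether the results extend to sampling without replacement; (c) what the frontier is on Sobolev classes with $s\ge d(\frac12+\frac1q)$.

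---

# Appendix

- Appendix A proves a general result on the weights that SGD gives to the labels.
- Appendix B proves Theorem 1, and Appendix C proves Theorem 2.
- Appendix D collects two tools for lower bounds.
- Appendices E and F prove Theorems 3 and 4.

Throughout, $\lambda=1/T$ and $\hat\Sigma=\frac1n\sum_i\Phi(x_i)\otimes\Phi(x_i)$. For a positive operator $A$ we write $\|v\|_A^2=\langle v,Av\rangle$. The Euclidean norm is $|\cdot|$, and $\|Z\|_p$ is the $L^p$-norm of the length of a random vector $Z$. A bar denotes the average over $k=0,\dots,t-1$.

## A A general result for the weights of SGD

We use two martingale inequalities [20, 21]. For nonnegative variables $X_k$, a filtration $(\mathcal F_k)$ and $p\ge1$,
$$
\Big\|\sum_k\mathbb E[X_k|\mathcal F_{k-1}]\Big\|_p\le p\,\Big\|\sum_kX_k\Big\|_p. \tag{2}
$$
Burkholder's square-function inequality, combined with (2), gives for adapted Hilbert-valued $Y_k$ and $p\ge2$
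$$
\Big\|\sum_k\big(Y_k-\mathbb E[Y_k|\mathcal F_{k-1}]\big)\Big\|_p\le C_p\Big\|\sum_k\|Y_k\|^2\Big\|_{p/2}^{1/2}. \tag{3}
$$

### A.1 An energy estimate

**Lemma 1.** *Let $z_1,\dots,z_t$ be i.i.d. with $\|z_k\|\le1$ and second moment $H$. Given deterministic vectors $\phi_k$, set*
$$u_0=0,\qquad u_k=(I-\gamma z_k\otimes z_k)u_{k-1}+\phi_k,\qquad h=\frac1t\sum_{k=1}^t\|\phi_k\|^2_{(H+\lambda)^{-1}}.$$
*For every $p\ge1$, each of the variables*
$$
\max_k\|u_k\|^2,\qquad \gamma\sum_{k=1}^t\langle u_{k-1},z_k\rangle^2,\qquad \Gamma=\gamma\sum_{k=1}^t\|u_k\|^2_{H+\lambda}
$$
*has $L^p$-norm at most $4(p+2)^2\,th/\gamma$.*

*Proof.* Since $\gamma\|z_k\|^2\le1$, we have $\|u_k-\phi_k\|^2\le\|u_{k-1}\|^2-\gamma\langle u_{k-1},z_k\rangle^2$. Hence
$$
\|u_k\|^2+\gamma\langle u_{k-1},z_k\rangle^2\le\|u_{k-1}\|^2+2\langle u_k,\phi_k\rangle .
$$
Summing shows that the first two variables are at most $S=2\sum_k|\langle u_k,\phi_k\rangle|$. By Cauchy–Schwarz, $S^2\le4th\Gamma/\gamma$. Moreover, with $\mathcal F_k$ generated by $z_1,\dots,z_k$,
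$$
\Gamma\le\gamma\sum_{k=1}^t\mathbb E\big[\langle u_{k-1},z_k\rangle^2\,\big|\,\mathcal F_{k-1}\big]+\gamma\|u_t\|^2+\gamma\lambda t\max_k\|u_k\|^2 .
$$
As $\gamma\lambda t=1$, inequality (2) gives $\|\Gamma\|_p\le(p+2)\|S\|_p$. Therefore
$$\|S\|_p^2\le\|S^2\|_p\le4(p+2)\,\frac{th}\gamma\,\|S\|_p.$$
The variable $S$ is bounded, so $\|S\|_p\le4(p+2)th/\gamma$. The three claims follow. ∎

### A.2 The backward recursion

Fix the inputs and a vector $\phi\in\mathcal H$. With the $z_k$ of the algorithm, define
$$w_t=0,\qquad w_{k-1}=(I-\gamma z_k\otimes z_k)w_k+\phi .$$
The vector $w_k$ depends only on the indices drawn after step $k$. Lemma 1 applies to this recursion in reversed time, with $H=\hat\Sigma$ and $h=h(\phi):=\|\phi\|^2_{(\hat\Sigma+\lambda)^{-1}}$.

Suppose that $v_0=\xi_0$ and $v_k=(I-\gamma z_k\otimes z_k)v_{k-1}+\xi_k$, for arbitrary vectors $\xi_k$. Then $\langle w_k,v_k\rangle-\langle w_{k-1},v_{k-1}\rangle=\langle w_k,\xi_k\rangle-\langle\phi,v_{k-1}\rangle$. Summing gives
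$$
\langle\phi,\bar v\rangle=\frac1t\sum_{k=0}^{t-1}\langle w_k,\xi_k\rangle. \tag{4}
$$
In particular, for any labels,
$$
\langle\phi,\bar\theta\rangle=\sum_{i=1}^nW_iy_i,\qquad\text{where}\quad W_i=\sum_{k:\,i(k)=i}c_k,\quad c_k=\frac\gamma t\langle w_k,z_k\rangle .
$$

**Proposition 1.** *Conditionally on the inputs, $W=W^0+W^1$ with $W^0$ deterministic, and for all $p\ge2$*
$$
|W^0|^2\le\frac{2h}n,\qquad \|W^1\|_p\le C_p\sqrt{\frac ht},\qquad \Big\|\phi-\sum_iW_i\Phi(x_i)\Big\|_p\le C_p\sqrt{\lambda h}.
$$

*Proof.* Lemma 1 gives
$$\Big\|\sum_kc_k^2\Big\|_{p/2}\le C_p\,h/t. \tag{5}$$
Let $X\theta=(f_\theta(x_i))_{i\le n}$, let $(\mathbf e_i)$ be the canonical basis of $\mathbb R^n$, and put $U_k=\sum_{j>k}c_j\mathbf e_{i(j)}$. Then $W=U_0$ and
$$w_k=(t-k)\phi-tX^*U_k.$$
For $k=0$ this reads $\phi-X^*W=w_0/t$, and the bound of Lemma 1 on $\|w_0\|^2$ proves the third inequality.

Given the indices after step $k$, the mean of $c_k\mathbf e_{i(k)}$ is $\frac\gamma{tn}Xw_k$. Let $\zeta_k$ be the deviation from this mean, and let $G=I-\frac\gamma nXX^*$, which is a contraction. Then
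$$U_{k-1}=GU_k+\frac\gamma n\Big(1-\frac kt\Big)X\phi+\zeta_k.$$
Unrolling this recursion yields $W=W^0+W^1$, where
$$
W^0=\frac1nX\,g(\hat\Sigma)\phi,\qquad g(u)=\gamma\sum_{k=1}^t\Big(1-\frac kt\Big)(1-\gamma u)^{k-1},\qquad W^1=\sum_{k=1}^tG^{k-1}\zeta_k .
$$
On $[0,1]$ we have $0\le g(u)\le\min(1/u,1/\lambda)$, so $ug(u)^2\le2/(u+\lambda)$. This bounds $W^0$. The bound on $W^1$ follows from (5) and from (3), applied in reversed time to $Y_k=c_kG^{k-1}\mathbf e_{i(k)}$. ∎

### A.3 The noiseless recursion

Let $\theta^\circ_k$ be the iterates obtained with the same indices when each $y_i$ is replaced by $f_*(x_i)$. The first inequality below is classical [22].

**Lemma 2.** *Run the recursion with arbitrary real labels. For $\theta\in\mathcal H$, put $e_k=y_{i(k)}-\langle\theta,z_k\rangle$ and $p_k=\langle\theta_{k-1}-\theta,z_k\rangle$. Then, for all $j$,*
$$
\|\theta_j-\theta\|^2+\gamma\sum_{k\le j}p_k^2\le\|\theta\|^2+\gamma\sum_{k\le j}e_k^2. \tag{6}
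$$
*Consequently $\|\bar\theta\|^2\le T$ for binary labels, and*
$$
\mathbb E\|\bar\theta^\circ-\theta\|^2_{\hat\Sigma+\lambda}\le2\big(\|f_\theta-f_*\|_{L^2}^2+\lambda\|\theta\|^2\big). \tag{7}
$$

*Proof.* Step $k$ increases the squared distance to $\theta$ by at most $2\gamma p_k(e_k-p_k)+\gamma(e_k-p_k)^2=\gamma(e_k^2-p_k^2)$. This proves (6). Taking $\theta=0$ bounds $\bar\theta$.

For the noiseless run, $\mathbb Ee_k^2=\|f_\theta-f_*\|_{L^2}^2$ and $\mathbb Ep_k^2=\mathbb E\|\theta^\circ_{k-1}-\theta\|_{\hat\Sigma}^2$. By (6) and convexity, each of $\mathbb E\|\bar\theta^\circ-\theta\|_{\hat\Sigma}^2$ and $\lambda\mathbb E\|\bar\theta^\circ-\theta\|^2$ is at most half the right side of (7). ∎

## B Proof of Theorem 1

Write $W(x)$ and $h(x)$ for the quantities attached to $\phi=\Phi(x)$, and let $\theta_\lambda$ be the minimizer in (A4). Decompose $\hat f-f_*=B+V$, where
$$
B=f_{\bar\theta^\circ}-f_*,\qquad V(x)=\sum_iW_i(x)\big(y_i-f_*(x_i)\big).
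$$
Hoeffding's inequality gives
$$
\mathbb P\big(|V(x)|\ge u\ \big|\ \text{inputs, indices}\big)\le2\exp\Big(-\frac{u^2}{2|W(x)|^2}\Big). \tag{8}
$$
Since $t\ge n$, Proposition 1 then shows that, for $p\ge2$,
$$
\mathbb E\big[|V(x)|^p\,\big|\,\text{inputs}\big]\le C_p\,(h(x)/n)^{p/2}. \tag{9}
$$

### B.1 Bounds that use the embedding condition

**Lemma 3.** *Fix $D,u>0$. Suppose that $T\le c(n/\log n)^{1/\mu}$, with $c$ small enough depending also on $D$ and $u$. There is an event $\Omega$, determined by the inputs, with $\mathbb P(\Omega^c)\le n^{-D}$, on which $\Sigma+\lambda\preccurlyeq2(\hat\Sigma+\lambda)$. Moreover, for almost every $x$ and all $p\ge2$:*

1. $\mathbb E[\|B\|_{L^2}^2\mathbf 1_\Omega]\le C\lambda^{2r}$ *and* $\mathbb E[\|V\|_{L^2}^2\mathbf 1_\Omega]\le C\lambda^{-1/\alpha}/n$;
2. $\|V(x)\mathbf 1_\Omega\|_p\le C_p\sqrt{\lambda^{-\mu}/n}$;
3. *if $\mu<1$, then* $\mathbb P(|V(x)|\ge u,\ \Omega)\le C/n$;
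4. *if $2r>\mu$, then* $\|B(x)\mathbf 1_\Omega\|_p\le C_p\lambda^{r-\mu/2}$.

*Proof.* The operator inequality holds with probability at least $1-\eta$ as soon as $n\ge11(1+C_0\lambda^{-\mu})\log\frac8{\lambda\eta}$. This is [1, Lemma 14], whose proof uses only the bound (A2). We take $\eta=n^{-D}/2$. On this event $h(x)\le2\mathcal N_x(\lambda)$, so items 1 and 2 follow from (7) with $\theta=\theta_\lambda$, from (9), and from (A2)–(A4).

For item 3, on $\Omega$ we have $|W^0|^2\le4C_0c^\mu/\log n$ and $h(x)/t\le2C_0t^{\mu-1}\le2C_0n^{\mu-1}$. Markov's inequality with a large fixed $p$ gives $\mathbb P(|W^1|^2>c^\mu/\log n,\ \Omega)\le C/n$. Outside this event, $|W|^2\le u^2/(2\log n)$ if $c$ is small. Then (8) concludes.

For item 4, assumptions (A2) and (A4) give
$$
\|f_{\theta_\lambda}-f_{\theta_{\lambda/2}}\|_{L^\infty}\le\sqrt{C_0\lambda^{-\mu}}\,\|\theta_\lambda-\theta_{\lambda/2}\|_{\Sigma+\lambda}\le C\lambda^{r-\mu/2}.
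$$
Sum this over $\lambda,\lambda/2,\dots$. The function $e=f_*-f_{\theta_\lambda}$ then satisfies $\|e\|_{L^\infty}\le C\lambda^{r-\mu/2}$, as well as $\|e\|_{L^2}^2\le C_0\lambda^{2r}$. By Chernoff's bound, $\sum_ie(x_i)^2\le2C_0n\lambda^{2r}$ except with probability $\exp(-n\lambda^\mu/C)\le n^{-D}/2$. We include this event in $\Omega$. Finally,
$$
B(x)=\sum_iW_i(x)e(x_i)-\Big\langle\theta_\lambda,\ \Phi(x)-\sum_iW_i(x)\Phi(x_i)\Big\rangle-e(x).
$$
Cauchy–Schwarz, Proposition 1 and $\|\theta_\lambda\|\le C\lambda^{r-1/2}$ bound each term in $L^p$ by $C_p\lambda^{r-\mu/2}$ on $\Omega$. ∎

### B.2 A bound valid for every horizon

In the first row of the table in Section 3.1, the horizon may be too large for Lemma 3. There we use exchangeability and truncation, in the spirit of [23, 24].

**Lemma 4.** *For an independent test point $x$,*
$$\mathbb E\min(B(x)^2,1)+\mathbb E\min(V(x)^2,1)\le C\big(\lambda^{2r}+\lambda^{-1/\alpha}/n\big).$$

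*Proof.* Put $x_{n+1}=x$, $\phi=\Phi(x)$, $h=h(x)$ and $A=\sum_{i\le n+1}\Phi(x_i)\otimes\Phi(x_i)$. The Sherman–Morrison formula gives $h/(n+h)=\langle\phi,(A+n\lambda)^{-1}\phi\rangle$. By exchangeability and the concavity of $A\mapsto\operatorname{tr}A(A+n\lambda)^{-1}$,
$$
\mathbb E\min\Big(\frac hn,1\Big)\le\frac2{n+1}\mathbb E\operatorname{tr}A(A+n\lambda)^{-1}\le\frac2n\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le\frac{2C_0\lambda^{-1/\alpha}}n. \tag{10}
$$
Together with (9), this bounds the term in $V$.

For $B$, draw an infinite sequence of uniform indices in $\{1,\dots,n+1\}$, and let $\tilde\theta_j$ be the corresponding noiseless run. Call a step *virtual* if its index is $n+1$, and *real* otherwise. Use the real steps to drive $\theta^\circ$. Let $J$ be the position of the $t$-th real step, let $k(j)$ be the number of real steps before step $j$, and put $R_j=f_*(x)-\langle\tilde\theta_{j-1},\phi\rangle$.

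Let $v_k$ be the state of $\tilde\theta$ just before real step $k+1$, minus $\theta_k^\circ$. It follows the recursion preceding (4), with $\xi_k=\gamma\phi\sum R_j$, the sum being over the virtual steps with $k(j)=k$. Hence
$$
-B(x)=\frac1t\sum_{j\le J\text{ real}}R_j+\frac\gamma t\sum_{j\le J\text{ virtual}}R_j\langle w_{k(j)},\phi\rangle .
$$
If $J\le2t$, Cauchy–Schwarz gives $B(x)^2\le2Z_1+2UZ_2$, where
$$
Z_1=\frac1t\sum_{j\le2t}R_j^2,\qquad Z_2=\frac nt\sum_{j\le2t\text{ virtual}}R_j^2,\qquad U=\frac{\gamma^2}{nt}\sum_{j\le J\text{ virtual}}\langle w_{k(j)},\phi\rangle^2 .
$$
Thus $\min(B(x)^2,1)\le2Z_1+2Z_2+\mathbf 1\{U>1\}+\mathbf 1\{J>2t\}$.

By exchangeability, $\mathbb ER_j^2$ equals the mean squared residual on the point drawn at step $j$. Inequality (6) for $\tilde\theta$, with $\theta=\theta_\lambda$, therefore gives $\mathbb EZ_1\le8\mathcal A(\lambda)$. The $j$-th index is independent of $R_j$, so $\mathbb EZ_2\le\mathbb EZ_1$.

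The number of virtual steps before each real step has mean $1/n$ and is independent of the real indices. Hence $\mathbb P(J>2t)\le1/n$. By Lemma 1,
$$
\mathbb E[U\,|\,x_1,\dots,x_{n+1}]\le\frac{\gamma^2h}{n^2t}\,\mathbb E\Big[\sum_{k<t}\|w_k\|^2_{\hat\Sigma+\lambda}\,\Big|\,x_1,\dots,x_{n+1}\Big]\le\frac{36h^2}{n^2}.
$$
So $\mathbb P(U>1)\le6\,\mathbb E\min(h/n,1)$, and (10) concludes. ∎

### B.3 From predictions to signs

For a random function $Z$ and an independent $x$, let
$$\Delta(Z)=\mathbb E\big[|f_*(x)|\,\mathbf 1\{|Z(x)|\ge|f_*(x)|/2\}\big].$$
A wrong sign requires $|B+V|\ge|f_*|$, so $\mathbb E\,\mathcal E(\hat f)\le\Delta(B)+\Delta(V)$. The next two bounds follow [10, 13].

**Lemma 5.** *We have $\Delta(Z)\le C(\mathbb E\min(Z(x)^2,1))^{\frac{q+1}{q+2}}$. If $q<\infty$ and $\|Z(x)\|_{q+2}\le\epsilon$ for almost every $x$, then also $\Delta(Z)\le C\epsilon^{q+1}$.*

*Proof.* For $q<\infty$ and any $\epsilon>0$, the region $|f_*|\le\epsilon$ contributes at most $C_0\epsilon^{q+1}$. The remaining region contributes at most $4\,\mathbb E\min(Z(x)^2,1)/\epsilon$. Optimizing $\epsilon$ proves the first bound. For $q=\infty$, take $\epsilon=1/(2C_0)$.

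For the second bound, Markov's inequality shows that the region $2^j\epsilon<|f_*|\le2^{j+1}\epsilon$ contributes at most $C(2^j\epsilon)^{q+1}2^{-j(q+2)}$. Sum over $j\ge0$. ∎

### B.4 End of the proof

The loss bound follows from item 1 of Lemma 3 with $D=1+1/\mu$, because $\mathcal L(\hat f)\le2T+2$ always. For the error there are three cases.

*Case $\mu-\nu\ge1/\alpha$.* Here $b=2r+1/\alpha$ and $\kappa=2r\frac{q+1}{q+2}$. Since $T\le n^{1/b}$, we have $\lambda^{-1/\alpha}/n\le\lambda^{2r}$. Lemma 4 and the first bound of Lemma 5 give $\mathbb E\,\mathcal E(\hat f)\le C\lambda^\kappa$.

*Case $\mu-\nu<1/\alpha$ and $q<\infty$.* Here $b=\mu+2a>\mu$, so Lemma 3 applies. With $D=\kappa/b$, the event $\Omega^c$ contributes at most $\lambda^\kappa$. Since $\lambda^{-\mu}/n\le\lambda^{2a}$, item 2 and Lemma 5 give $\Delta(V\mathbf 1_\Omega)\le C\lambda^\kappa$.

If $\nu<\mu$, then $a=2r/(q+2)$, and item 1 gives $\Delta(B\mathbf 1_\Omega)\le C\lambda^\kappa$. If $\nu=\mu$, then $a=r-\mu/2>0$, and item 4 gives the same bound.

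*Case $\mu-\nu<1/\alpha$ and $q=\infty$.* Apply Lemma 3 with $D=1$ and $u=1/(2C_0)$. Items 1 and 3 give $\mathbb E\,\mathcal E(\hat f)\le C(\lambda^{2r}+1/n)$. Finally, $1/n\le\lambda^\mu\le\lambda^{2r}$. ∎

## C Proof of Theorem 2

The Fourier coefficients of $f_*$ have modulus of order $1/|k|$ for odd $k$ and vanish for even $k$. Since $\lambda_k/\lambda\asymp(N/|k|)^\alpha$,
$$
\mathcal N_x(\lambda)=\sum_{k\ne0}\frac{\lambda_k}{\lambda_k+\lambda}\asymp N,\qquad 
\mathcal A(\lambda)\le C\sum_{k\ge1}k^{-2}\min\big(1,(k/N)^\alpha\big)\le\frac CN. \tag{11}
$$
So (A1)–(A5) hold with $2r=\mu=1/\alpha$ and $q=\infty$, and Theorem 1 gives the upper bound on the loss. Put $\sigma=\sqrt{N/n}$, and let $\Omega$ be the event of Lemma 3.

**The population recursion.** Let $\vartheta_0=0$ and $\vartheta_j=\vartheta_{j-1}+\gamma\mathbb E[e_j(x)\Phi(x)]$, where $e_j=f_*-f_{\vartheta_{j-1}}$. The function $F=f_{\bar\vartheta}$ is obtained from $f_*$ through the Fourier multiplier
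$$\varphi(k)=1-\frac1t\sum_{j<t}(1-\gamma\lambda_k)^j.$$
It is nonincreasing in $|k|$, and $1-\lambda/\lambda_k\le\varphi(k)\le\min(1,\lambda_k/\lambda)$.

Abel summation gives $F(\frac12+u)=\delta\sum_{J\ge1}\omega_JS_J(u)$, where $\omega_J=\varphi(2J-1)-\varphi(2J+1)\ge0$ and
$$
S_J(u)=\frac4\pi\sum_{j=1}^J\frac{\sin(2\pi(2j-1)u)}{2j-1}=\frac2\pi\int_0^{2\pi u}\frac{\sin2Jv}{\sin v}\,dv .
$$
We have $S_J(u)\asymp\min(Ju,1)$ on $[0,1/4]$. Indeed, this is immediate on the first lobe of the integrand. The lobes alternate in sign and decrease in area. The second has at most $2^{-1/2}$ times the area of the first, because $\sin(v+\frac\pi{2J})\ge\sin2v\ge\sqrt2\sin v$ for $v\le\frac\pi{2J}$ and $J\ge2$.

The bounds on $\varphi$ give $\sum_JJ\omega_J\le CN$ and $\sum_{J\ge cN}\omega_J\ge1/2$. Let $\varrho(x)$ be the distance from $x$ to $\{0,\frac12,1\}$. By the symmetries of $F$,
$$
c\min(N\varrho(x),1)\le F(x)\operatorname{sign}f_*(x)\le CN\varrho(x). \tag{12}
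$$
The same Abel summation gives $\|e_j\|_{L^\infty}\le C$. The second sum in (11) gives $\frac1t\sum_{j\le t}\|e_j\|_{L^2}^2\le C/N$.

**Fluctuations.** Put $\hat\xi_k=\frac1n\sum_ie_k(x_i)\Phi(x_i)-\mathbb E[e_k(x)\Phi(x)]$, and define $v_0=0$ and $v_k=(I-\gamma z_k\otimes z_k)v_{k-1}+\gamma\hat\xi_k$. We have $\mathbb E\|\hat\xi_k\|^2_{(\Sigma+\lambda)^{-1}}\le CN\|e_k\|_{L^2}^2/n$. Lemma 1, applied conditionally on the inputs, therefore yields
$$
\mathbb E\big[\|\bar v\|^2_{\Sigma+\lambda}\mathbf 1_\Omega\big]\le\frac Ct\sum_k\mathbb E\|\hat\xi_k\|^2_{(\Sigma+\lambda)^{-1}}\le\frac Cn. \tag{13}
$$
Applying (4) to $\theta_k^\circ-\vartheta_k-v_k$ shows that, for every $\phi$,
$$
\langle\phi,\bar\theta-\bar\vartheta\rangle=\sum_iW_i\big(y_i-f_*(x_i)\big)+\langle\phi,\bar v\rangle+M. \tag{14}
$$
Here $M$ is the sum of the terms $c_ke_k(x_{i(k)})$, each centered given the inputs and the later indices. By (3) and (5), $\|M\|_p\le C_p\sqrt{h(\phi)/t}$ conditionally on the inputs. With Proposition 1 and (13), we obtain
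$$
\mathbb E\big[\langle\phi,\bar\theta-\bar\vartheta\rangle^2\mathbf 1_\Omega\big]\le\frac Cn\|\phi\|^2_{(\Sigma+\lambda)^{-1}}. \tag{15}
$$

**Upper bound on the error.** If $\varrho(x)\le1/N$, then (12) and (15) bound the probability of a wrong sign on $\Omega$ by $\min\{1,C\sigma^2/(N\varrho(x))^2\}$. This integrates to at most $C\sigma/N$.

If $\varrho(x)>1/N$, a wrong sign requires one of the three terms of (14) to exceed a fixed constant in absolute value. On $\Omega$, each of these events has probability at most $C/n$ on average over $x$. For the first term this is item 3 of Lemma 3. For the second it follows from (13). For the third, use a large $p$ and $h(x)/t\le Cn^{1/\alpha-1}$.

Since $1/n\le\sigma/N=(nN)^{-1/2}$, the upper bound follows.

**A lower bound on the weights.** Fix $x$ and an integer $J\ge1$, and let $f_\theta=\sum_{1\le|k|\le J}e^{2\pi ik(\cdot-x)}$. Then $f_\theta(x)=\|f_\theta\|_{L^2}^2=2J$ and $\|\theta\|^2\le CJ^{1+\alpha}$. By Proposition 1 and Markov's inequality, with probability at least $1/2$,
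$$\sum_if_\theta(x_i)^2\le CnJ\qquad\text{and}\qquad\Big\|\Phi(x)-\sum_iW_i(x)\Phi(x_i)\Big\|^2\le CN^{1-\alpha}.$$
On this event, $2J\le|W(x)|\sqrt{CnJ}+CJ(J/N)^{(\alpha-1)/2}$. Taking $J$ to be a small multiple of $N$ gives
$$
\mathbb P\big(|W(x)|\ge c\sigma\big)\ge1/2. \tag{16}
$$

**Lower bound on the loss.** We have
$$\mathbb E\,\mathcal L(\hat f)=\mathbb E\|B\|_{L^2}^2+(1-\delta^2)\int\mathbb E|W(x)|^2dx.$$
The second term is at least $cN/n$ by (16). For the first, (7) gives $\mathbb E\|\bar\theta^\circ\|^2\le CN^{\alpha-1}$. So the frequencies $|k|>AN$ carry expected squared mass at most $CA^{-\alpha}/N$ in $f_{\bar\theta^\circ}$, and at least $c/(AN)$ in $f_*$. A large constant $A$ gives $\mathbb E\|B\|_{L^2}^2\ge c/N$.

**Lower bound on the error.** Given the inputs and indices, $\hat f(1/2)$ is a constant plus independent centered terms, bounded by $2|W_i|$ and with variances $(1-\delta^2)W_i^2$. Its conditional fourth moment is therefore at most $C$ times the square of its conditional second moment. The Paley–Zygmund inequality and (16) give $\mathbb P(|\hat f(1/2)|\ge c_1\sigma)\ge2c_2$ for some constants $c_1,c_2>0$.

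The map $(x,y)\mapsto(1-x,-y)$ preserves the law of the data and changes the sign of $\hat f(1/2)$. Hence $\mathbb P(\hat f(1/2)\le-c_1\sigma)\ge c_2$.

Let $\phi=\Phi(\frac12+u)-\Phi(\frac12)$ and $\eta=\min(2,\frac{\alpha-1}2)$. Then
$$
\|\phi\|^2_{(\Sigma+\lambda)^{-1}}\le C\sum_{k\ge1}\min\big(1,(N/k)^\alpha\big)(ku)^\eta\le CN(Nu)^\eta .
$$
For $0<u\le c_3\sigma/N$, inequalities (12) and (15) give
$$\mathbb E\big[(\hat f(\tfrac12+u)-\hat f(\tfrac12))^2\mathbf 1_\Omega\big]\le C(c_3^2+c_3^\eta)\sigma^2.$$
If $c_3$ is small, Chebyshev's inequality shows that $\mathbb P(\hat f(\frac12+u)<0)\ge c_2/2$ for all such $u$. Integrating over $u$ yields $\mathbb E\,\mathcal E(\hat f)\ge c\sigma/N$. ∎

## D Two tools for lower bounds

**Lemma 6.** *Let $y_i$ be independent signs with means in $[-\frac34,\frac34]$. Let $W\ne0$ and $S=\sum_iW_i(y_i-\mathbb Ey_i)$. Then $\mathbb P(S>0)\ge\frac1{40}$ and $\mathbb P(S<0)\ge\frac1{40}$.*

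*Proof.* Each centered label is bounded by $2$ and has variance at least $7/16$, so $\mathbb ES^4\le10(\mathbb ES^2)^2$. By Hölder's inequality, $(\mathbb E|S|)^2\ge\mathbb ES^2/10$. Hence
$$\mathbb P(S>0)\ge\frac{(\mathbb ES_+)^2}{\mathbb ES^2}=\frac{(\mathbb E|S|)^2}{4\,\mathbb ES^2}\ge\frac1{40}.$$
The same argument applies to $-S$. ∎

The next lemma records the standard arguments of Assouad and Fano [25].

**Lemma 7.** *Fix $\rho_{\mathcal X}$ and disjoint sets $I_1,\dots,I_N$ of mass $\omega$. For $\sigma\in\{0,1\}^N$, let $f_\sigma=f_0-D\sum_j\sigma_j\mathbf 1_{I_j}$, and assume $|f_\sigma|\le3/4$. Suppose that $f_0\ge\epsilon$ and $f_0-D\le-\epsilon$ on a subset of each $I_j$ of mass $\tau\omega$. Consider any estimator.*

1. *Its expected error, averaged over all $\sigma$, is at least $\frac14e^{-3n\omega D^2}N\tau\omega\epsilon$.*
2. *Suppose that $\tau=1$, that the sets form $M$ blocks of size $K\ge16$, and that $n\omega D^2\le\frac1{12}\log K$. Its expected error, averaged over those $\sigma$ with exactly one nonzero entry per block, is at least $M\omega\epsilon/2$.*

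*Proof.* The Kullback–Leibler divergence between signs with means $u$ and $v$ is at most $(u-v)^2/(1-v^2)$. So changing one $\sigma_j$ changes the law of the sample by a divergence at most $3n\omega D^2$.

For item 1, the label predicted at a point of the distinguished subset of $I_j$ is a test of $\sigma_j$. By the Bretagnolle–Huber inequality, its two error probabilities add up to at least $\frac12e^{-3n\omega D^2}$. Integrate over the point and sum over $j$.

For item 2, fix one block and condition on the others. Estimate its active set by the set of the block with the largest mass classified as $-1$. By Fano's inequality, this guess is right with probability at most $(3n\omega D^2+\log2)/\log K\le1/2$. When it is wrong, the misclassified mass in the block is at least $\omega$. ∎

## E Proof of Theorem 3

### E.1 Upper bounds

We check (A2)–(A4) with $\mu=1/\alpha=d/(2m)$ and $r=s/(2m)$. Truncating the Fourier series at frequency $\lambda^{-1/(2m)}$, and using the bound on the density, gives (A4).

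For (A2), note that
$$\mathcal N_x(\lambda)=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_{L^2}^2+\lambda\|f\|_{\mathcal H}^2}.$$
Let $x$ be in the support, $u=\lambda^{1/(2m)}/2$ and $Q=Q(x,u)$. By the Bramble–Hilbert lemma, some polynomial $P$ of degree less than $m$ satisfies $\sup_Q|f-P|^2\le Cu^{2m-d}\|f\|_{\mathcal H}^2$.

By the Remez inequality [26], the subset of $Q$ where $|P|<\tau\sup_Q|P|$ has volume at most $C\tau^{1/m}u^d$. For a small constant $\tau$, it carries at most half of $\rho_{\mathcal X}(Q)$. Hence $\sup_QP^2\le Cu^{-d}\int_QP^2d\rho_{\mathcal X}$, and so
$$f(x)^2\le Cu^{-d}\big(\|f\|_{L^2}^2+u^{2m}\|f\|_{\mathcal H}^2\big).$$
This is (A2), and it implies (A3).

The condition on $s$ means that $2rq/(q+2)<\mu$. It follows that $T_{\rm err}^\mu=N_{\rm err}$ and $\kappa=\mu\beta$. Also, $N\ge N_{\rm loss}$ implies $t\ge n$ and $T^{-2r}\le N/n$. Theorem 1 now gives (a).

### E.2 A family of distributions

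Let $N$ be a large $d$-th power, and cut the torus into $N$ equal cubic cells. The *core* of a cell is the concentric cube with half its side. Let $\rho_{\mathcal X}$ be uniform on the union of the cores. Its density is at most $2^d$, and $\rho_{\mathcal X}(Q(x,u))\ge u^d$ on its support.

Let $\psi_j$ be rescaled copies of one smooth bump, equal to $1$ on core $j$ and supported inside cell $j$. Interpolation between $H^0$ and $H^m$ gives, for coefficients $|\sigma_j|\le1$,
$$
\Big\|\sum_{j\in J}\sigma_j\psi_j\Big\|_{H^s}^2\le C\,|J|\,N^{2s/d-1}. \tag{17}
$$
Define $\epsilon$ and $\varrho$ by
$$
\epsilon=\tfrac1{16}N^{-\frac{2s}{d(q+2)}},\qquad \varrho^d=N^{-\frac{2sq}{d(q+2)}} .
$$
As $N$ grows, $\varrho\to0$ and $N\varrho^d\to\infty$. For a cell center $z$, let $J_z$ be the set of cells contained in $Q(z,\varrho)$. Its size does not depend on $z$, and
$$|J_z|\asymp N\varrho^d,\qquad \epsilon\,|J_z|/N\asymp N^{-\beta}.$$

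We also need a function $g_z$ that keeps the regression function away from zero far from $z$. If $q=\infty$, take $g_z=0$. Otherwise, let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]^d$ and to $0$ outside $[-2,2]^d$, and set
$$
g_z(z+v)=c\,\Big(\sum_{l=1}^d\sin^2\pi v_l\Big)^{d/(2q)}\big(1-\chi(v/\varrho)\big),\qquad v\in[-\tfrac12,\tfrac12]^d,
$$
with $c$ chosen so that $g_z\le1/4$. This function vanishes on $Q(z,\varrho)$. In a smooth dyadic decomposition around $z$, its piece at distance $2^{-k}$ has $H^s$-norm at most $C2^{-k(d/q+d/2-s)}$. Hence $\|g_z\|_{H^s}\le C$. Moreover, $\{g_z\le u\}$ has volume at most $C(\varrho^d+u^q)\le Cu^q$ for $u\ge\epsilon$.

For $\sigma\in\{-1,1\}^{J_z}$, consider the regression functions
$$
f_z=g_z+\epsilon,\qquad f_{z,\sigma}=g_z+2\epsilon+3\epsilon\sum_{j\in J_z}\sigma_j\psi_j .
$$
Their $H^s$-norms are bounded, by (17) and $\epsilon^2\varrho^d\le N^{-2s/d}$. On the support, their absolute values lie between $\max(\epsilon,g_z)$ and $3/4$, which gives (A5). All these distributions therefore belong to $\mathcal S$.

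### E.3 Proof of (c)

If $q<\infty$, take $N\asymp N_{\rm err}$, so that $n\epsilon^2/N\le C$. Fix $z$, and apply item 1 of Lemma 7 to the family $(f_{z,\sigma})$, with the cores in $J_z$ as sets and $D=6\epsilon$. The resulting bound is $c\,\epsilon|J_z|/N\asymp N_{\rm err}^{-\beta}$.

If $q=\infty$, form $M=\lfloor N^{1-2s/d}\rfloor$ blocks of $K=\lfloor N/M\rfloor$ cells. Consider the functions $\frac12-\sum_{j\in J}\psi_j$, where $J$ contains one cell from each block. By (17), they define distributions in $\mathcal S$. If $N$ is a large enough multiple of $n/\log n$, then $n/N\le\frac1{12}\log K$. Item 2 of Lemma 7 gives the bound $M/(4N)\asymp N_{\rm err}^{-\beta}$.

### E.4 Proof of (b)

The proof uses the fact that a linear estimator cannot adapt to the location of a rough region, as in regression over inhomogeneous classes [27].

Let $L=\sup_{\mathcal S}\mathbb E\,\mathcal L(\tilde f)$, and let $A$ be a large constant. If $A(1+nL)>N_{\rm err}$, the claim follows from (c). Otherwise, let $N$ be the smallest $d$-th power that is at least $A(1+nL)$. Then $L\le1/A$ and $N\le2^dn/\log n$.

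Use the design of Section E.2. By Chernoff's bound, the event $\Omega'$ that every cell contains at most $C_dn/N$ inputs has probability at least $1-1/n$, where $C_d$ depends only on $d$.

The constant regression function $1/2$ belongs to the class. Computing the loss of $\tilde f$ for it gives, for an independent $x\sim\rho_{\mathcal X}$,
$$
\tfrac14\,\mathbb E\Big(\sum_iW_i(x)-1\Big)^2+\tfrac34\,\mathbb E|W(x)|^2\le L. \tag{18}
$$

Draw $z$ and $\sigma$ uniformly, and condition on the event that the cell of $x$ belongs to $J_z$. This event has probability $|J_z|/N$ for every $x$. So the conditioning does not change the joint law of $x$, the inputs and the weights.

Let $m_0=\sum_iW_i(x)f_z(x_i)$ and $m_1=\sum_iW_i(x)f_{z,\sigma}(x_i)$. These are the means of $\tilde f(x)$ over the labels under the two distributions. We have
$$
\frac{m_1-m_0}\epsilon-1=\Big(\sum_iW_i(x)-1\Big)+3\sum_{j\in J_z}\sigma_j\sum_{i:\,x_i\in\text{cell }j}W_i(x).
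$$
Average the square over $\sigma$, apply Cauchy–Schwarz in each cell, and use (18). If $A$ is large enough,
$$
\mathbb E\Big[\Big(\frac{m_1-m_0}\epsilon-1\Big)^2\mathbf 1_{\Omega'}\Big]\le8L+24C_d\frac{nL}N\le\frac{8+24C_d}A\le\frac18 .
$$
So $m_1>m_0$ with probability at least $7/8-1/n$. With probability at least $1/4$, we have both $m_1>m_0$ and $\sigma_j=-1$ for the cell $j$ of $x$.

On this event, $f_z(x)=\epsilon$, $f_{z,\sigma}(x)=-\epsilon$ and $W(x)\neq0$. Also, either $m_0\le0$ or $m_1>0$. By Lemma 6, under one of the two distributions the point $x$ is misclassified with probability at least $1/40$ over the labels. Averaging the errors of the two distributions gives
$$
2\sup_{\mathcal S}\mathbb E\,\mathcal E(\tilde f)\ge\frac{|J_z|}N\cdot\frac14\cdot\frac\epsilon{40}\ge cN^{-\beta}\ge c\,(1+nL)^{-\beta}.\qquad∎
$$

## F Proof of Theorem 4

### F.1 Construction

Let $\mathbf e_0,\dots,\mathbf e_N$ be orthonormal in $\mathcal H$. Take parameters $\ell,\tau\in(0,1]$, $\epsilon\in(0,1/8]$, $\omega>0$ and $\sigma\in\{0,1\}^N$ such that
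$$
\omega\ge\ell^\mu/4,\qquad N\le2\ell^{-1/\alpha},\qquad N\omega\le1/2,\qquad 64\epsilon^2\omega\sum_j\sigma_j\le\ell^{2r}. \tag{19}
$$
With probability $1-N\omega$, the input is $\mathbf e_0/2$, and $f_*=1/2$ there. With probability $\omega$ it belongs to group $j\in\{1,\dots,N\}$, and then
$$
x=\frac u2\,\mathbf e_0+\sqrt{\frac\ell{16\omega}}\,\mathbf e_j,\qquad f_*(x)=\frac u2-2\epsilon\sigma_j .
$$
Here $u=2\epsilon$ with conditional probability $\tau$, and $u=1$ otherwise. We call the points with $u=2\epsilon$ *ambiguous*. At these points $|f_*|=\epsilon$, and elsewhere $f_*\in[\frac14,\frac12]$. By (19), $\|x\|\le1$.

The inequality $(v+v')^2\ge v'^2/3-v^2/2$ gives
$$\Sigma\succcurlyeq\frac1{48}\Big(\mathbf e_0\otimes\mathbf e_0+\ell\sum_{j\ge1}\mathbf e_j\otimes\mathbf e_j\Big).$$
Hence
$$
\mathcal N_x(\lambda)\le C\Big(1+\frac1\omega\cdot\frac\ell{\ell+\lambda}\Big),\qquad \mathbb E\,\mathcal N_x(\lambda)\le C\Big(1+\frac{N\ell}{\ell+\lambda}\Big).
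$$
Since $\ell/(\ell+\lambda)\le(\ell/\lambda)^\eta$ for all $\eta\in[0,1]$, conditions (A2) and (A3) follow from (19).

For (A4) with $\lambda\ge\ell$, the vector $\mathbf e_0$ gives $\mathcal A(\lambda)\le\ell^{2r}+\lambda\le2\lambda^{2r}$. For $\lambda\le\ell$, use the exact representation of $f_*$, whose squared norm is at most $1+\ell^{2r-1}$.

Our main choice of parameters is
$$
\epsilon=\ell^a/8,\qquad N=\lceil\ell^{2r-b}\rceil,\qquad \omega=\frac{\ell^\nu}{2N},\qquad \tau=\ell^{\kappa-a-\nu}. \tag{20}
$$
It satisfies (19) for every $\sigma$, because $0\le b-2r\le\min(1/\alpha,\mu-\nu)$ and $2a+\nu=2r$.

If $q<\infty$, then $\kappa-a=qa\ge\nu$, so $\tau\le1$, and the ambiguous points have total mass $(8\epsilon)^q/2$. If $q=\infty$, then $\tau=1$ and $\epsilon=1/8$. In both cases (A5) holds, and $N\tau\omega\epsilon=\ell^\kappa/16$.

### F.2 Proof of (a)

Use (20) with $\ell=n^{-1/b}$. Then $n\omega\epsilon^2\le n\ell^b=1$, and item 1 of Lemma 7 gives the bound $c\,n^{-\kappa/b}$.

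It remains to obtain the logarithm when $q=\infty$ and $\mu<2r+1/\alpha$. Take $\epsilon=1/8$, $\tau=1$, $\ell=(c_1\log n/n)^{1/\mu}$, $\omega=\ell^\mu/4$ and $N=MK$, where
$$
M=\lceil\ell^{2r-\mu}\rceil,\qquad K=\lfloor\ell^{-(2r+1/\alpha-\mu)}\rfloor .
$$
Then (19) holds whenever $\sigma$ has one nonzero entry per block. Since $\log K\asymp\log n$, item 2 of Lemma 7 applies for small $c_1$. It gives the bound $cM\omega\ge c\,(\log n/n)^{2r/\mu}$.

### F.3 Proof of (b)

Use (20) with $\ell=c_2\lambda$ and $\sigma_j=1$ for all $j$, so that $f_*=-\epsilon$ at every ambiguous point. Let $v=\bar\theta^\circ-\mathbf e_0$, with coordinates $v_j$. By (7),
$$\mathbb E\|v\|^2_{\hat\Sigma+\lambda}\le2(\lambda+\ell^{2r}).$$
At the ambiguous point of group $j$, the noiseless prediction is
$$\epsilon(1+v_0)+\sqrt{\frac{\ell}{16\omega}}\,v_j. \tag{21}$$

With probability at least $1-e^{-n/8}$, at least a quarter of the inputs equal $\mathbf e_0/2$, and then $\|v\|_{\hat\Sigma}^2\ge v_0^2/16$. Therefore
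$$\mathbb P(|v_0|>1/2)\le e^{-n/8}+128(\lambda+\ell^{2r}).$$
Next, $N\omega=\ell^{2r}/(128\epsilon^2)$, so for a uniformly drawn $j$,
$$
\mathbb E\Big[\frac\ell{16\omega}v_j^2\Big]\le\frac\ell{16N\omega}\cdot\frac{2(\lambda+\ell^{2r})}\lambda=16\epsilon^2\big(\ell^{1-2r}+c_2\big).
$$
Take $c_2$ small and $T\ge C$ with $C$ large. Since $r<1/2$, Markov's inequality shows that (21) is positive with probability at least $1/2$.

The quantity (21) is the mean of $\hat f(x)$ over the labels. By Lemma 6, a random ambiguous point is therefore misclassified with probability at least $1/80$. Hence
$$\mathbb E\,\mathcal E(\hat f)\ge \frac{N\tau\omega\epsilon}{80}\ge c\,T^{-\kappa}.\qquad ∎$$
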